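# A Short Proof of the Generalization Bound for Free Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Free adversarial training updates the weights of a classifier and the perturbations of its inputs simultaneously. Cheng, Fu and Farnia (2024) bounded its expected generalization gap for smooth, bounded, nonconvex-nonconcave losses. Their proof diagonalizes a matrix recursion, conditions on a burn-in period, and optimizes the length of that period. We prove the same theorem, with the same hypotheses and constants, without any of these three steps. A single scalar controls how fast two training runs separate. Each use of a replaced sample is then charged its own effect on the final loss, capped at 1, and the bound is the integral of this charge. The comparison of the two runs is deterministic, so the theorem extends to every data-independent mini-batch schedule.

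## 1 Introduction

Adversarial training (AT) protects a neural network against small input perturbations by fitting it to perturbed samples (Madry et al., 2018). The resulting models are often much less robust on test data than on training data (Rice et al., 2020). This has motivated the study of how the generalization gap depends on the min-max algorithm used in training.

Cheng, Fu and Farnia (2024) studied this question for *free AT* (Shafahi et al., 2019), which performs $m$ simultaneous descent-ascent iterations on each mini-batch. Their main result, Theorem 4 of their paper, bounds the gap after $T$ iterations on $n$ samples by an explicit multiple of $T^{\lambda/(\lambda+1)}/n$. The constant $\lambda$ depends on $m$, the step sizes and the regularity of the loss.

In this work, we derive that theorem from one deterministic inequality. Replacing the sample with index $s$ changes the final adversarial loss by at most
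$$
\sum_{t\,:\,s\in B_t}\min\Big\{1,\ (\tau/t)^{\lambda+1}\Big\},
$$
where $B_t$ is the $t$-th mini-batch and $\tau$ is an explicit number. A batch of size $b$ contains a fraction $b/n$ of the indices, and the summand has integral $(1+1/\lambda)\tau$ over $t>0$. The product of these two numbers is exactly the bound of Cheng et al. Our contributions are:

- A short, self-contained proof of the free AT bound at full strength (Theorem 2, proved in Appendix A.1).
- An extension, by the same proof, to dependent and deterministic batch schedules.
- Brief derivations of the companion bounds for fast and vanilla AT.

## 2 Related Work

**Stability of Adversarial Training:** Xing et al. (2021) and Xiao et al. (2022) studied gradient methods on the non-smooth adversarial loss. Tian and Mao (2025) gave bounds in terms of the expansiveness of the attack. The closest work to ours is Cheng et al. (2024), which contains the only proof of the free AT bound that we know. We keep two of its observations: normalizing a large gradient is a rescaled projection, and the effect of the replaced sample can be absorbed as an additive offset. None of its lemmas is assumed.

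**Stability of Nonconvex SGD:** The stability approach to generalization was developed by Bousquet and Elisseeff (2002). Hardt et al. (2016) obtained exponents of the form $\lambda/(\lambda+1)$ for stochastic gradient descent (SGD) by conditioning on two runs agreeing up to a burn-in time. Zhang et al. (2021) also work with the first time at which the runs disagree. Nikolakakis et al. (2023) treat arbitrary data-independent schedules by combining a pathwise recursion with an average over the replaced index, and we borrow this averaging. They do not assume a bounded loss, and their nonconvex rate has the form $T^{\lambda}/n$. The ingredient we add is to cap each term of the unrolled recursion separately, which gives the smaller exponent without a burn-in argument.

**Stability in Minimax Learning:** Tracking both players through a joint distance is standard for gradient descent ascent (Farnia and Ozdaglar, 2021; Lei et al., 2021), and our scalar is of this kind. The nonconvex-nonconcave bound of Farnia and Ozdaglar requires both step sizes to be at most $c/t$. It therefore does not cover free AT, whose attack has a constant step size and is restarted on every batch.

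## 3 Preliminaries

Let $S=(z_1,\dots,z_n)$ consist of independent labeled samples from a distribution $\mathcal D$. We write $h(w,\delta;z)$ for the loss of weights $w\in W$ on a sample $z$ whose input is perturbed by $\delta\in\Delta$. All norms are Euclidean, and $\Delta=\{\delta:\|\delta\|\le\varepsilon\}$. The adversarial loss and its population and empirical risks are
$$
H(w;z):=\max_{\delta\in\Delta}h(w,\delta;z),\qquad
R(w):=\mathbb E_{z\sim\mathcal D}H(w;z),\qquad
R_S(w):=\frac1n\sum_{s=1}^nH(w;z_s).
$$
For an algorithm $A$ whose internal randomness is independent of the data, set
$$
\mathcal E_{\rm gen}(A):=\mathbb E_{S,A}\big[R(A(S))-R_S(A(S))\big].
$$

### 3.1 Adversarial Training Algorithms

Let $\mathcal P_\Delta$ be the Euclidean projection onto $\Delta$, which is 1-Lipschitz. For $g\ne0$, let $\pi_\Delta(g):=\varepsilon g/\|g\|$ be the extreme point of $\Delta$ nearest to $g$.

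> **Algorithm 1** (Free AT, $A_{\rm Free}$). Start from data-independent weights $w_0$. For each step $t=1,\dots,N$, where $N:=T/m$:
>
> 1. Draw a uniformly random set $B_t\subseteq\{1,\dots,n\}$ of size $b$.
> 2. Draw $\delta_j$ uniformly from $\Delta$ for each $j\in B_t$.
> 3. Perform $m$ iterations of the following update, evaluating all right-hand sides before changing any variable:
> $$w\leftarrow w-\frac{\alpha_{w,t}}b\sum_{j\in B_t}\nabla_wh(w,\delta_j;z_j),$$
> $$\delta_j\leftarrow\mathcal P_\Delta\big(\delta_j+\alpha_\delta\,\pi_\Delta(\nabla_\delta h(w,\delta_j;z_j))\big)\qquad(j\in B_t).$$
>
> Denote the weights after step $t$ by $w_t$, and output $w_N$.

Two other algorithms appear only in Theorem 3. Each runs for $T$ steps, and each step first computes the perturbations and then updates $w$ once. Fast AT, $A_{\rm Fast}$ (Wong et al., 2020), obtains $\delta_j$ by applying the above $\delta$-update once to a uniformly random start. Vanilla AT, $A_{\rm Vanilla}$, takes $\delta_j$ to maximize $h(w,\cdot\,;z_j)$, with a fixed rule for ties.

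## 4 Stability and Generalization under Resampling

We use the standard on-average link between stability and generalization (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). Let $S^{(s)}$ be $S$ with $z_s$ replaced by an independent draw from $\mathcal D$. All runs of $A$ below share the same internal randomness.

**Theorem 1.** *If $H$ is bounded, then*
$$
|\mathcal E_{\rm gen}(A)|\le\mathbb E\Big[\frac1n\sum_{s=1}^n\big|H(A(S^{(s)});z_s)-H(A(S);z_s)\big|\Big].
$$

*Proof.* The output $A(S^{(s)})$ is independent of $z_s$ and has the law of $A(S)$. Hence $\mathbb E\,H(A(S^{(s)});z_s)=\mathbb E\,R(A(S))$. Subtract $\mathbb E\,H(A(S);z_s)$, average over $s$, and take absolute values. ∎

Our assumptions are those of Cheng et al. (2024), and are imposed for every $z$.

**Assumption 1.** On $W\times\Delta$, the loss $h$ is $L$-Lipschitz in $(w,\delta)$ and $L_w$-Lipschitz in $w$.

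**Assumption 2.** On $W\times\Delta$, the full gradient $\nabla h=(\nabla_wh,\nabla_\delta h)$ exists and is $\beta$-Lipschitz in $(w,\delta)$.

As in their analysis, all constants are positive, the iterates lie in $W$, and the joint Lipschitz condition is used in the form $\|\nabla h\|\le L$. No convexity or concavity is assumed.

## 5 Generalization Bounds for Free AT

We now state the main theorem and discuss its proof, which is given in Appendix A.1.

**Theorem 2** (Generalization bound of $A_{\rm Free}$; Theorem 4 of Cheng et al., 2024). *Let $h$ take values in $[0,1]$ and satisfy Assumptions 1 and 2. Run Algorithm 1 with $0\le\alpha_{w,t}\le c/(mt)$ and constant $\alpha_\delta$. Suppose that, with probability 1, every gradient $\nabla_\delta h$ computed in training has norm at least $1/\psi$. Put*
$$
q:=1+\frac{\beta c}m+\alpha_\delta\varepsilon\psi\beta,\qquad \lambda:=\beta c\,q^{m-1}.
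$$
*Then*
$$
|\mathcal E_{\rm gen}(A_{\rm Free})|\le\frac bn\Big(1+\frac1\lambda\Big)\Big(\frac{2LL_w}{b\beta}\,\lambda\Big)^{\frac1{\lambda+1}}\Big(\frac Tm\Big)^{\frac\lambda{\lambda+1}}.\tag{1}
$$

**Remark 1** (Comparison of the proofs). The two arguments differ in three places.

| Task | Cheng et al. (2024) | This paper |
|---|---|---|
| Control the $m$ iterations on a batch | Two coupled recursions, then the eigendecomposition and $m$-th power of their matrix (their Lemmas 5 and 6) | One scalar that grows by a factor of at most $q$ |
| Use $0\le h\le1$ | Conditioning on agreement until a time $t_0$, then a recursion for conditional expectations (their Lemmas 2 and 3) | Capping each term of a sum at 1 |
| Obtain the constant | Optimization over $t_0$ (their Lemma 3) | One integral |

Our scalar corresponds to the left eigenvector $(1,1)$ of their matrix. It arises here directly as a bound on the difference of gradients, so the matrix is never formed. Their last step also substitutes a real optimizer into an estimate derived for integer $t_0$. The integral gives the stated constant with no rounding to justify.

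**Remark 2** (Batch schedules and uniform stability). The proof uses only two properties of the batches: $|B_t|=b$, and independence from the data. Theorem 2 therefore also holds for random reshuffling and for cyclic schedules.

For uniformly random batches, the right side of (1) also bounds the expected change in adversarial loss between any two fixed neighboring datasets on which the gradient condition holds almost surely. To see this, take expectations in Lemma 1 below, using $\Pr(s\in B_t)=b/n$. This recovers the uniform stability estimate in the original proof.

The same summation gives the other two upper bounds of Cheng et al. They are proved in Appendix A.2 and are not needed for Theorem 2.

**Theorem 3** (Generalization bounds of $A_{\rm Fast}$ and $A_{\rm Vanilla}$; Theorems 5 and 2 of Cheng et al., 2024). *Let $h$ take values in $[0,1]$ and satisfy Assumptions 1 and 2, and let $0\le\alpha_{w,t}\le c/t$. Then*
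$$
|\mathcal E_{\rm gen}(A)|\le\frac bn\Big(1+\frac1\lambda\Big)K^{\frac1{\lambda+1}}\,T^{\frac\lambda{\lambda+1}}
$$
*in each of the following cases:*

*(a) $A=A_{\rm Fast}$ satisfies the gradient condition of Theorem 2, $\lambda=\beta c(1+\alpha_\delta\varepsilon\psi\beta)$, and $K=2cLL_w/b$.*

*(b) $A=A_{\rm Vanilla}$, $\lambda=\beta c$, and $K=2cL_w(\varepsilon\beta n+L)/b$.*

## 6 Conclusion

The generalization bound for free AT is a sum of charges, one for each use of a sample. An early use costs at most 1 because the loss is bounded, and a late use costs at most $(\tau/t)^{\lambda+1}$ because the updates are Lipschitz. These two regimes give the two terms of the factor $1+1/\lambda$. Like the original theorem, our result needs a lower bound on the attack gradients and a Euclidean perturbation set. Relaxing either condition is left for future work.

## References

- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
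- X. Cheng, K. Fu, and F. Farnia. Stability and generalization in free adversarial training. *TMLR*, 2024. arXiv:2404.08980.
- F. Farnia and A. Ozdaglar. Train simultaneously, generalize better: Stability of gradient-based minimax learners. *ICML*, 2021.
- M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- Y. Lei, Z. Yang, T. Yang, and Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. *ICML*, 2021.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- K. E. Nikolakakis, A. Karbasi, and D. Kalogerias. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247, 2023.
- L. Rice, E. Wong, and J. Z. Kolter. Overfitting in adversarially robust deep learning. *ICML*, 2020.
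- A. Shafahi et al. Adversarial training for free! *NeurIPS*, 2019.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- R. Tian and Y. Mao. Algorithmic stability based generalization bounds for adversarial training. *ICLR*, 2025.
- E. Wong, L. Rice, and J. Z. Kolter. Fast is better than free: Revisiting adversarial training. *ICLR*, 2020.
- J. Xiao, Y. Fan, R. Sun, J. Wang, and Z.-Q. Luo. Stability analysis and generalization bounds of adversarial training. *NeurIPS*, 2022.
- Y. Xing, Q. Song, and G. Cheng. On the algorithmic stability of adversarial training. *NeurIPS*, 2021.
- Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen, and M. Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.

## A Proofs of the Generalization Bounds

Consider two runs on datasets that agree outside the index $s$, with the same initial weights, batches and random starts. Primes mark the second run. Write $d_t:=\|w_t-w_t'\|$ and $I_t:=\mathbf 1\{s\in B_t\}$.

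### A.1 Proof of Theorem 2

Define $\tau>0$ by $\tau^{\lambda+1}=\frac{2LL_w\lambda}{b\beta}N^\lambda$, so that the right side of (1) is $\frac bn(1+\frac1\lambda)\tau$.

**Lemma 1** (Cost of replacing a sample). *If all attack gradients in both runs have norm at least $1/\psi$, then for every $z$,*
$$
|H(w_N;z)-H(w_N';z)|\le\sum_{t=1}^NI_t\min\big\{1,(\tau/t)^{\lambda+1}\big\}.
$$

*Proof.* During step $t$, follow the quantity
$$
G:=\beta\|w-w'\|+\frac\beta b\sum_{j\in B_t}\|\delta_j-\delta_j'\|+\frac{2L}bI_t .
$$
Smoothness for $j\ne s$ and the bound $\|\nabla h\|\le L$ for $j=s$ give
$$
\frac1b\sum_{j\in B_t}\big\|\nabla h(w,\delta_j;z_j)-\nabla h(w',\delta_j';z_j')\big\|\le G.
$$
For $\|g\|\ge1/\psi$ we have $\pi_\Delta(g)=\mathcal P_\Delta(\varepsilon\psi g)$, so $\pi_\Delta$ is $\varepsilon\psi$-Lipschitz on the attack gradients. One iteration therefore increases $\|w-w'\|$ by at most $\alpha_{w,t}G$, and increases the batch mean of $\|\delta_j-\delta_j'\|$ by at most $\alpha_\delta\varepsilon\psi G$. Hence it multiplies $G$ by at most $1+\beta\alpha_{w,t}+\beta\alpha_\delta\varepsilon\psi\le q$.

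The two runs begin the step with equal perturbations, so $G$ starts at $\beta d_{t-1}+2LI_t/b$. Before each of the $m$ iterations it is at most $q^{m-1}$ times this value. Adding the $m$ increments of $\|w-w'\|$ and using $m\alpha_{w,t}q^{m-1}\le\lambda/(\beta t)$, we get
$$
d_t\le d_{t-1}+m\alpha_{w,t}q^{m-1}\Big(\beta d_{t-1}+\frac{2L}bI_t\Big)\le\Big(1+\frac\lambda t\Big)d_{t-1}+\frac{2L\lambda}{b\beta t}I_t.\tag{2}
$$
Now $d_0=0$ and $\prod_{r=t+1}^N(1+\lambda/r)\le\exp\big(\lambda\sum_{r=t+1}^N1/r\big)\le(N/t)^\lambda$. Unrolling (2) thus gives
$$
L_wd_N\le\sum_{t=1}^N\frac{2LL_w\lambda}{b\beta t}\Big(\frac Nt\Big)^{\lambda}I_t=\sum_{t=1}^NI_t\,(\tau/t)^{\lambda+1}.\tag{3}
$$
Since $h$ lies in $[0,1]$ and is $L_w$-Lipschitz in $w$,
$$
|H(w_N;z)-H(w'_N;z)|\le\max_{\delta\in\Delta}|h(w_N,\delta;z)-h(w_N',\delta;z)|\le\min\{1,L_wd_N\}.\tag{4}
$$
The lemma follows from (3) and (4), because $\min\{1,\sum_ta_t\}\le\sum_t\min\{1,a_t\}$ for nonnegative $a_t$. ∎

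*Proof of Theorem 2.* Each $S^{(s)}$ has the law of $S$. So, almost surely, Lemma 1 applies to all $n$ pairs $(S,S^{(s)})$. For each $t$, exactly $b$ of the indices $s$ belong to $B_t$. By Theorem 1,
$$
|\mathcal E_{\rm gen}(A_{\rm Free})|
\le\frac bn\sum_{t=1}^N\min\big\{1,(\tau/t)^{\lambda+1}\big\}
\le\frac bn\int_0^\infty\min\big\{1,(\tau/x)^{\lambda+1}\big\}\,dx
=\frac bn\Big(\tau+\frac\tau\lambda\Big),\tag{5}
$$
where the second inequality holds because the integrand is nonincreasing. This is (1). ∎

### A.2 Proof of Theorem 3

In both cases take $N=T$ and define $\tau$ by $\tau^{\lambda+1}=KT^\lambda$.

**(a)** For $j\in B_t\setminus\{s\}$, the random starts agree and the attack gradients differ by at most $\beta d_{t-1}$. Thus $\|\delta_j-\delta_j'\|\le\alpha_\delta\varepsilon\psi\beta d_{t-1}$, and the weight gradients differ by at most $\beta(1+\alpha_\delta\varepsilon\psi\beta)d_{t-1}$. For $j=s$ they differ by at most $2L$. Therefore
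$$
d_t\le\Big(1+\frac\lambda t\Big)d_{t-1}+\frac{2cL}{bt}I_t .
$$
Unrolling gives $L_wd_T\le\sum_tI_t(\tau/t)^{\lambda+1}$, as in (3). The rest of Appendix A.1 applies unchanged.

**(b)** Using only $\|\delta_j-\delta_j'\|\le2\varepsilon$, we have
$$
d_t\le\Big(1+\frac\lambda t\Big)d_{t-1}+\frac{2c}t\Big(\varepsilon\beta+\frac LbI_t\Big).
$$
The additive term no longer vanishes when $I_t=0$. In this case only, we use the observation of Hardt et al. (2016) that the runs coincide until $s$ is first drawn. With $t$ ranging over $1,\dots,T$, it gives
$$
\min\{1,L_wd_T\}\le\sum_{t\le\tau}I_t+\sum_{t>\tau}2cL_w\Big(\varepsilon\beta+\frac LbI_t\Big)\frac{T^\lambda}{t^{\lambda+1}}.
$$
Indeed, either the first sum is at least 1, or the runs agree at all steps $t\le\tau$ and we unroll the recursion from there. Averaging over $s$ replaces each $I_t$ by $b/n$, and the right side becomes $\frac bn\sum_{t=1}^T\min\{1,(\tau/t)^{\lambda+1}\}$. Theorem 1, inequality (4) and the integral in (5) complete the proof. ∎
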